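\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\xs}{x^{\star}}
\newcommand{\vs}{v^{\star}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Corrupted Sensing with a Black-Box Signal Norm:\\
The Sharp Threshold for Every Corruption Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many corrupted Gaussian measurements are needed to estimate a
structured unit vector by any algorithm that accesses the signal norm through
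polynomially many oracle queries. Recovery means estimation up to sign, to any
fixed accuracy, under small noise. The threshold is asymptotically exact in the
worst case over the signal dimension and the norm. The corruption lies in an
arbitrary known cone and depends on the matrix at most through the clean
measurements. If it is independent of the matrix, the threshold is the squared
Gaussian width of the signal's tangent cone plus the minimax denoising risk of
the corruption cone. If it may depend on the clean measurements, we compute the
threshold for sparse, block-sparse and low-rank corruption at every fixed
corruption fraction. In these three cases constrained convex optimization is
optimal, including the leading constant.
\end{abstract}

\section{Introduction}

In corrupted sensing one observes a matrix $A\in\R^{m\times n}$ and the vector
\begin{equation}\label{model}
y=A\xs+\vs+z,
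\end{equation}
and tries to estimate a structured signal $\xs$ in spite of a structured
corruption $\vs$, which may be very large, and a small noise $z$. The two
structures are usually described by norms $f$ and $g$, and a standard estimator is
\begin{equation}\label{program}
\min_{x,v}\ g(v)\quad\text{s.t.}\quad f(x)\le f(\xs),\quad
\|y-Ax-v\|\le\delta\sqrt m .
\end{equation}

Let $\omega_f$ and $\omega_g$ be the Gaussian widths of the tangent cones of the
two norms. Chen and Liu \cite{CL} proved that $m\ge C(\omega_f^2+\omega_g^2)$
sub-Gaussian measurements suffice for \eqref{program}, and gave analogous bounds
for two penalized programs. For Gaussian $A$, program \eqref{program} has a phase
transition at $m=\omega_f^2+\omega_g^2$ \cite{FM,ZLL,SCL}; see \cite{MT,ALMT} for
the related demixing problem. These theorems describe particular programs. They
leave open whether a different method could use fewer measurements, and what can
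be done when no norm describes the corruption well.

The strength of \cite{CL,FM} is that $f$ is arbitrary and enters the computation
only through subroutines such as projection. We therefore compare \eqref{program}
with \emph{all} algorithms that use $f$ as a black box. The corruption is only
required to lie in a known cone $V$, which need not be convex. It is
\emph{oblivious} if it is independent of $A$, as in \cite{CL}, and
\emph{signal-aware} if it may be chosen after seeing $A\xs$. We obtain three
results for Gaussian $A$ and $\|\xs\|=1$. They concern stable recovery to any
fixed accuracy with polynomially many queries, in the worst case over $n$ and $f$.
\begin{itemize}
\item[(1)] For every cone and both corruption models, recovery up to sign has a
sharp threshold at $\omega_f=\theta_*\sqrt m$. The number $\theta_*$ is given by
a guessing problem in $\R^m$ that involves no matrix, signal or norm
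(Theorem~\ref{thm:main}).

\item[(2)] For oblivious corruption the sign is recovered too, and the threshold is
\begin{equation}\label{obl}
m=\omega_f^2+M(V)+o(m),\qquad
M(V)=\inf_{\hat v}\sup_{v\in V}\E\|\hat v(v+h)-v\|^2,\quad h\sim N(0,I_m).
\end{equation}
The infimum is over all measurable denoisers (Theorem~\ref{thm:obl}).

\item[(3)] For signal-aware corruption that is sparse, block-sparse or of low
rank, with corruption fraction $\varepsilon$, the threshold is
$\omega_f^2=\kappa(\varepsilon)m$ for an explicit function $\kappa$. Program
\eqref{program} attains it, even if the corruption depends on all of $A$
(Theorem~\ref{thm:aware}). For example, if $10\%$ of the entries can be
corrupted, about $5.9\,\omega_f^2$ measurements are necessary and sufficient.
\end{itemize}

The lower bounds are unconditional. They require $n$ to be large compared with
$m$ ($n\ge m^2$ always suffices), and they use a specially constructed norm, so
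they do not assert hardness for a given norm such as $\ell_1$. Only queries to
$f$ are counted. For a general cone, the denoising step of our algorithm may be
expensive to compute.

The closest precursor of \eqref{obl} is the formula of Donoho, Johnstone and
Montanari \cite{DJM}, which relates the phase transition of approximate message
passing to the minimax risk of its denoiser. Rigorous results in this direction
cover proximal denoisers \cite{OH} and Lipschitz denoisers with $m$ proportional
to $n$ \cite{BMN}. We need no regularity of the denoiser and prove a converse for
all black-box algorithms. Sharp lower bounds for regression are known for
first-order methods \cite{CMW} and low-degree tests \cite{FP}. Computational
barriers for robust regression, at the level of rates, appear in
\cite{BB,DGKPX}. For adversarial sparse errors, $\ell_1$ decoding breaks down at
the fraction $0.239\ldots$ \cite{DMT,KP}. This is the point at which our curve
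$\kappa$ reaches zero.

Our proofs borrow several ideas. Hiding two points outside a ball is a classical
way to prove oracle lower bounds \cite{BGKKLS}. The Gaussian conditioning
argument comes from \cite{Bol,BM}. Evaluating a denoiser with added noise is the
idea of Monte Carlo SURE \cite{RBU}, and pruning a list with randomness hidden
from the adversary is familiar in coding theory \cite{Lan}. The guarantee for
\eqref{program} follows the argument of \cite{FM}. The least favorable
corruption that matches it is in the spirit of Huber's minimax theory \cite{Hub}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $P_X$ for the
projection onto $X$, and $\gamma$ for the standard Gaussian measure. A Gaussian
matrix has independent $N(0,1)$ entries. Limits are taken as $m\to\infty$, and
``w.h.p.'' means with probability $1-o(1)$. The \emph{Gaussian width} of
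$S\subset\R^n$ is $\omega(S)=\E\sup_{a\in S}\ip{\xi}{a}$, where
$\xi\sim N(0,I_n)$. Put $K=\{x:f(x)\le f(\xs)\}$. The \emph{tangent cone} $\TT_f$
is the cone generated by $K-\xs$, and $\omega_f=\omega(\TT_f\cap\Sp^{n-1})$.

Fix a sequence of nonempty closed cones $V=V_m\subset\R^m$. An \emph{instance of
width $\theta$ and noise level $\delta$} consists of a norm $f$ on some $\R^n$, a
unit vector $\xs$ with $\omega_f\le\theta\sqrt m$, and a rule that produces
$\vs\in V$ and $z$, with $\|z\|\le\delta\sqrt m$, from $A\xs$ and independent
randomness. This is the signal-aware model. In the oblivious model, $\vs$ must
also be drawn independently of $A\xs$.

A \emph{black-box algorithm} is a randomized procedure that knows $V$, $A$, $y$
and $f(\xs)$ and outputs a unit vector $\hat x$. It may make adaptive queries
$(w,t)$ with $w\ne0$ and $t>0$. The oracle returns the values and subgradients at
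$w$ of $f$ and its dual norm, the proximal point of $tf$ at $w$, and the
projection of $w$ onto $\{f\le t\}$. If
$\|\cdot\|\le f\le n^{O(1)}\|\cdot\|$, as in our lower bounds, the ellipsoid
method solves \eqref{program} to any fixed accuracy with $(m+n)^{O(1)}$ such queries.

We call $\theta>0$ \emph{achievable} if for every $\zeta\in(0,1)$ there are
$\delta>0$ and a black-box algorithm with $m^{O(1)}$ queries such that, for
Gaussian $A$,
\begin{equation}\label{success}
\min\{\|\hat x-\xs\|,\|\hat x+\xs\|\}\le\zeta\quad\text{w.h.p.},
\end{equation}
uniformly over all instances of width $\theta$ and noise level $\delta$.

We use three standard facts. First, by Gaussian concentration, if
$\gamma(\GG)\ge e^{-o(m)}$ and $s>0$ is fixed, then the $s\sqrt m$-neighborhood of
$\GG\subset\R^m$ has measure $1-o(1)$. Second, for standard Gaussian $\xi$ and
$0\le\varphi\le1$, a change of measure and the Cauchy--Schwarz inequality give
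\begin{equation}\label{shift}
\big(\E\varphi(\xi+a)\big)^2\le e^{\|a\|^2}\E\varphi(\xi).
\end{equation}
Third, if $\|h-\hat h\|<\|h\|$, then
\begin{equation}\label{corr}
\frac{\ip{\hat h}{h}}{\|\hat h\|}
=\frac{\|h\|^2-\|h-\hat h\|^2+\|\hat h\|^2}{2\|\hat h\|}
\ge\big(\|h\|^2-\|h-\hat h\|^2\big)^{1/2}.
\end{equation}

\begin{proposition}[Gordon's inequalities \cite{Gor}]\label{prop:gordon}
Let $A$ be an $m\times n$ Gaussian matrix and $h\sim N(0,I_m)$. For nonempty sets
$S\subset\Sp^{n-1}$ and $\DD\subset\R^m$,
\[
\E\sup_{a\in S}\|Aa\|\le\sqrt m+\omega(S),\qquad
\E\inf_{a\in S,\,w\in\DD}\|Aa+w\|\ge\E\dist(h,\DD)-\omega(S).
\]
\end{proposition}

The second bound is the min--max comparison of $\ip{u}{Aa}+\ip uw$ with
$\ip uh+\ip\xi a+\ip uw$, minimized over $(a,w)$ and maximized over unit $u$. It
needs no convexity. Both the supremum and the infimum are $1$-Lipschitz in $A$.

We also need an exact description of adaptive matrix--vector products. Let $B$ be
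an $m\times n$ Gaussian matrix and $r_0$ a fixed unit vector. Start from data that
include $Br_0$ and are independent of $B(I-r_0r_0^\top)$. Choose
$l_1,r_1,\dots,l_T,r_T$ in this order, using the data so far and independent
randomness. After choosing $l_i\in\R^m$ reveal $B^\top l_i$, and after choosing
$r_j\in\R^n$ reveal $Br_j$. Each chosen vector is zero, or is a unit vector
orthogonal to the earlier vectors of its family. Put
$L_t=\spn(l_1,\dots,l_t)$ and $R_t=\spn(r_0,\dots,r_t)$.

\begin{proposition}[Gaussian conditioning]\label{prop:cond}
Along with these products one can reveal independent standard Gaussian vectors
$h_0=Br_0,g_1,h_1,\dots,g_T,h_T$ with the following property. Let
$G=\sum_ig_il_i^\top$ and $H=\sum_jh_jr_j^\top$. There is a random variable $Z$
with $\E Z^2\le T(T+1)$ such that, for all $t<T$, $x\in R_t$ and $u\in L_{t+1}$,
\begin{equation}\label{cond}
Bx-Hx\in L_t,\qquad B^\top u-Gu\in R_t,\qquad
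|\ip{B^\top u-Gu}{x}-\ip{u}{Hx}|\le Z\|u\|\|x\| .
\end{equation}
\end{proposition}

\begin{proof}
Let $L$ and $R$ be the spans explored at some stage. Given the past,
$P_{L^\perp}BP_{R^\perp}$ is a standard Gaussian map from $R^\perp$ to $L^\perp$.
This follows by induction, because each step reveals one of its rows or columns
in a basis determined by the past. With fresh standard Gaussian $g_i',h_j'$, set
\[
g_i=P_{R_{i-1}^\perp}B^\top l_i+P_{R_{i-1}}g_i',\qquad
h_j=P_{L_j^\perp}Br_j+P_{L_j}h_j'.
\]
If $l_i=0$ or $r_j=0$, use $g_i'$ or $h_j'$ instead. Each of these vectors is
standard Gaussian given the past, and the two inclusions follow. For nonzero
$l_i,r_j$, the number $\ip{l_i}{h_j}-\ip{B^\top l_i-g_i}{r_j}$ equals
$\ip{g_i'}{r_j}$ if $j<i$ and $\ip{l_i}{h_j'}$ if $j\ge i$. In both cases it is
$N(0,1)$. Let $Z$ be the Frobenius norm of the array of these numbers.
\end{proof}

\section{Main Results}

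We first locate the threshold for an arbitrary cone and then evaluate it in each
corruption model.

\subsection{Recovery from an Arbitrary Corruption Cone}

The threshold is governed by how well one can guess the direction of a single
corrupted Gaussian vector. Call a random triple $(h,v,z)$
\emph{$\eta$-admissible} if $h\sim N(0,I_m)$, $v\in V$ and
$\|z\|\le\eta\sqrt m$. In the oblivious model, require also that $v$ be
independent of $h$. Define
\begin{align}
p_m(\theta,\eta)&=\inf_{(h,v,z)}\ \sup_{u:\R^m\to\Sp^{m-1}}
\PP\big\{\ip{u(h+v+z)}{h}\ge\theta\sqrt m\big\},\label{pdef}\\
\theta_*&=\sup\big\{\theta\ge0:\ \text{for some }\eta,C>0,\
p_m(\theta,\eta)\ge m^{-C}\text{ for all large }m\big\},\notag
\end{align}
where the triple is $\eta$-admissible and $u$ is measurable.

\begin{theorem}[Black-Box Threshold]\label{thm:main}
In either corruption model, every $\theta\in(0,\theta_*)$ is achievable and no
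$\theta>\theta_*$ is achievable. More precisely, fix $\theta,\theta',\eta>0$ and
put $p=p_m(\theta',\eta)$.
\begin{itemize}
\item[(a)] Let $\theta<\theta'$, $p\ge e^{-o(m)}$ and $\zeta\in(0,1)$. There are
$\delta,C>0$, depending only on $\theta,\theta',\eta,\zeta$, and an algorithm
using at most $(m/p)^C$ projections onto $K$ that satisfies \eqref{success} for
Gaussian $A$, uniformly over instances of width $\theta$ and noise level $\delta$.

\item[(b)] Let $\theta>\theta'$, $m=o(n)$ and
$\ell:=\min\{\log(1/p),m\}\to\infty$. Let $A$ be any matrix for which
$\Sigma=AA^\top/n$ satisfies $\|\Sigma-I\|\le1/2$ and
$\|\Sigma-I\|_F^2=o(\ell)$. There is a random instance of width $\theta$ and
noise level $2\eta$, chosen without reference to $A$, on which every black-box
algorithm with $e^{o(\ell)}$ queries has
\begin{equation}\label{failure}
|\ip{\hat x}{\xs}|\le\theta\sqrt{m/n}\quad\text{w.h.p.}
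\end{equation}
\end{itemize}
\end{theorem}

If $A$ has independent, centered, unit-variance entries of bounded sub-Gaussian
norm, then $\|\Sigma-I\|=O(\sqrt{m/n})$ w.h.p.\ \cite{Ver} and
$\E\|\Sigma-I\|_F^2=O(m^2/n)$. So (b) applies to such matrices whenever
$m^2/n=o(\ell)$.

The first assertion of the theorem follows from the two parts. Part (a) covers
$\theta<\theta_*$. If $\theta>\theta'>\theta_*$, then for every $\eta>0$ we have
$\ell/\log m\to\infty$ along a subsequence, and we apply (b) with $n=m^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\theta'<\theta_1<\theta_2<\theta$ and put $\rho=\theta_2\sqrt{m/n}$. Draw
$\xi\sim N(0,I_n)$ and let $\xs=\xi/\|\xi\|$. Let $f$ be the norm whose unit ball
is the convex hull of $\pm\xs$ and the centered Euclidean ball of radius $\rho$.
Then $f(\xs)=1$, and $\TT_f$ is the circular cone with axis $-\xs$ and half-angle
$\arcsin\rho$. Hence $\omega_f\le1+\rho\sqrt n\le\theta\sqrt m$ for large $m$.

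Choose an admissible law for which the supremum in \eqref{pdef} is at most $2p$.
Use its conditional distribution to generate $(\vs,z_0)$ from $h=A\xi/\sqrt n$,
and put $y=h+\vs+z_0$. This rule is allowed, since $h$ is $A\xs$ times the
independent factor $\|\xi\|/\sqrt n$. The noise in \eqref{model} is
$z=z_0+(\|\xi\|/\sqrt n-1)A\xs$. As $\E\|A\xs\|^2\le2m$, we have
$\|z\|\le2\eta\sqrt m$ w.h.p. Replacing $z$ by zero otherwise changes
probabilities by $o(1)$, so we ignore this modification.

The dual norm of $f$ is $\max\{\rho\|w\|,|\ip w\xs|\}$. Thus, on the open cone
$\{w:|\ip w\xs|<\rho\|w\|\}$, the norm $f$ and its dual agree with
$f_0=\|\cdot\|/\rho$ and its dual, and so do their subgradients. For $w$ in this
cone, the proximal points and projections for $f_0$ are nonnegative multiples of
$w$, and they satisfy the optimality conditions for $f$ as well.

Run the algorithm with the oracle of $f_0$. Let $w_1,\dots,w_Q$ be its normalized
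queries together with its output, so that $Q=e^{o(\ell)}$. These vectors depend
only on $A$, $y$ and the algorithm's randomness. If $|\ip{w_j}{\xs}|<\rho$ for all
$j$, then the run with $f$ is identical and \eqref{failure} holds.

The matrix $O=\Sigma^{-1/2}A/\sqrt n$ has orthonormal rows. The vector
$\xi_\perp=(I-O^\top O)\xi$ is independent of $(h,y)$, and
\[
\ip{w_j}{\xi}=\ip{Ow_j}{h}+\ip{w_j}{\xi_\perp}+\ip{Ow_j}{(\Sigma^{-1/2}-I)h}.
\]
Since $\E\|(\Sigma^{-1/2}-I)h\|^2\le\|\Sigma-I\|_F^2=o(m)$, it suffices to show that
\[
\mathcal E=\Big\{\max_j|\ip{Ow_j}{h}+\ip{w_j}{\xi_\perp}|\ge\theta_1\sqrt m\Big\}
\]
has probability $o(1)$. Let $\PP_0$ be the law obtained by drawing $h$ from
$N(0,I)$ in place of $N(0,\Sigma)$. By the choice of the corruption,
\[
\PP_0(\mathcal E)\le Q\big(4p+2e^{-(\theta_1-\theta')^2m/2}\big)\le e^{-c\ell}
\]
for some $c>0$. The relative entropy of $\PP$ with respect to $\PP_0$ is
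$D=\frac12(\operatorname{tr}\Sigma-m-\log\det\Sigma)\le\|\Sigma-I\|_F^2$. The data
processing inequality gives
$\PP(\mathcal E)\log(1/\PP_0(\mathcal E))\le D+\log2=o(\ell)$, as required.
\end{proof}

For part (a), we first turn the value \eqref{pdef} into one guessing rule that
works for all corruptions.

\begin{lemma}\label{lem:minimax}
Let $p=p_m(\theta',\eta)\ge e^{-o(m)}$ and $\theta''<\theta'$. There are
probability measures $\Psi(y)$ on $\Sp^{m-1}$ and sets $\GG_v\subset\R^m$ with
$\inf_{v\in V}\gamma(\GG_v)\to1$ such that
\[
v\in V,\quad h\in\GG_v,\quad\|y-h-v\|\le\tfrac12\eta\sqrt m
\quad\Longrightarrow\quad
\Psi(y)\{u:\ip uh\ge\theta''\sqrt m\}\ge p/2 .
\]
In the signal-aware model, $\GG_v$ does not depend on $v$.
\end{lemma}

\begin{proof}
Let $\Lambda=(\eta/2)\mathbb Z^m$ and
$C(h)=\{u\in\Sp^{m-1}:\ip uh\ge\theta'\sqrt m\}$. The families
$(\Psi(\lambda))_{\lambda\in\Lambda}$ of probability measures form a compact
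metrizable convex set in the product of the weak topologies. The admissible laws
with $h+v+z\in\Lambda$ form a convex set. The payoff $\E\Psi(h+v+z)(C(h))$ is
affine in each argument. It is upper semicontinuous in $\Psi$ by Fatou's lemma,
because $C(h)$ is closed. Under these conditions the maximum over $\Psi$ and the
infimum over laws can be exchanged \cite{Fan}. So some $\Psi$ has payoff at least
$p$ against every such law.

In the oblivious model, let $\varphi_v(h)$ be the infimum of $\Psi(\lambda)(C(h))$
over $\lambda\in\Lambda$ with $\|\lambda-h-v\|<\eta\sqrt m$. In the signal-aware
model, use the condition $\dist(\lambda-h,V)<\eta\sqrt m$ instead. Since $\Lambda$
is countable and $V$ is separable, near-minimizers can be selected measurably,
and they define admissible laws. Hence $\E\varphi_v(h)\ge p$, and
$\gamma\{\varphi_v\ge p/2\}\ge p/2$.

Let $\GG_v$ be the $s\sqrt m$-neighborhood of this set, where
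$0<s<\min\{\eta/4,\theta'-\theta''\}$. Extend $\Psi$ to $\R^m$ by rounding to
$\Lambda$. Rounding moves a point by at most $\eta\sqrt m/4$, so the claim follows
from the triangle inequality.
\end{proof}

The algorithm alternates between $\Psi$ and $P_K$. Reusing the matrix creates
bias terms, but by Proposition~\ref{prop:cond} these lie in known subspaces of
bounded dimension. We remove them by exhaustive search, which is why $\Psi$ needs
no regularity.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\theta<\theta_1<\theta_2<\theta'$, a number $q\in(\theta/\theta_1,1)$, and
$T$ with $q^T<\zeta/2$. Let $\beta>0$ be sufficiently small in terms of these
constants, $\eta$ and $\zeta$. Set $\delta=\beta$ and $J=\lceil m/p\rceil$, and
take $\Psi,\GG_v$ from Lemma~\ref{lem:minimax} with $\theta''=\theta_2$. In the
oblivious model we condition on $\vs$ throughout.

\emph{Step 1: The algorithm.} Draw an independent Gaussian matrix $W$ and form
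the independent Gaussian matrices
\[
B=\sqrt{1-\beta^2}\,A+\beta W,\qquad B'=\beta A-\sqrt{1-\beta^2}\,W .
\]
Build a tree of depth $T$ whose nodes are pairs of subspaces $X\subset\R^n$,
$L\subset\R^m$. The root is $(\{0\},\{0\})$. At a node $(X,L)$, run through all
choices of
\begin{itemize}
\item $b$ in a $\beta\sqrt m$-net of the ball of radius $4\sqrt m$ in $BX+L$, and
$\tau\in\beta\mathbb Z\cap(0,2]$;
\item $u$ among $J$ fresh independent draws from $\Psi((y-b)/\tau)$;
\item $\alpha$ with $\alpha\sqrt m\in\beta\mathbb Z\cap[0,1/\theta]$, and $w$ in a
$\beta$-net of the ball of radius $1+3/\theta$ in $X$.
\end{itemize}
For each choice compute $x_+=P_K(\alpha B^\top u+w)$ and create the child
$(X+\spn x_+,\,L+\spn u)$. The subspaces have dimension at most $2T$, so the nets
can be taken of bounded size. There are $O(J^T)\le(m/p)^{T+1}$ queries.

Let $\mathcal X$ be the union of $\beta$-nets, again of bounded size, of the unit
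spheres of all the spaces $X$ in the tree. Let $\mathcal U$ consist of $J$ fresh
draws from $\Psi(y)$. Output an $\hat x\in\mathcal X$ that maximizes
$\max_{u\in\mathcal U}|\ip{u}{B'\hat x}|$.

\emph{Step 2: A distinguished path.} We have $y=B\xs+\vs+z'$ with
$z'=z+(A-B)\xs$. Put $P=I-\xs(\xs)^\top$. By the definition of an instance,
$(BP,B'P)$ is independent of $(A\xs,W\xs,\vs,z)$. We define one path in the tree,
and apply Proposition~\ref{prop:cond} to it with $r_0=\xs$. The vectors $l_i$ and
$r_j$ come from orthonormalizing the successive vectors $u$ and $x_+$. Thus at
depth $t$ we have $L_t=L$ and $R_t=X+\spn\xs$.

At the current node put $e=\xs-P_X\xs$. If $\|e\|<\zeta/2$, stop and let the
remaining $l_i,r_j$ be zero. Otherwise, by \eqref{cond},
\[
b^*:=B\xs-He\in BX+L,\qquad y-b^*=He+\vs+z'.
\]
Take $b$ nearest to $b^*$, the smallest $\tau\ge\|e\|$, and the draw $u$ that
maximizes $\ip u{He}$. Again by \eqref{cond},
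\[
d:=B^\top u-Gu=\mu\xs+x',\qquad\text{where }x'\in X,\quad
\mu=\ip de/\|e\|^2 .
\]
Take the largest $\alpha\le1/\mu$ (or $\alpha=0$ if $\mu\le0$), and $w$ nearest
to $-\alpha x'$. Each choice uses only quantities already revealed along the
path, as Proposition~\ref{prop:cond} requires.

The following events hold w.h.p.
\begin{itemize}
\item[(i)] $\|z'\|\le3\beta\sqrt m$, $\|[h_0,\dots,h_T]\|\le2\sqrt m$ and
$Z\le m^{1/4}$.
\item[(ii)] $\|G^\top a\|\le\theta\sqrt m+m^{1/4}$ for all
$a\in\TT_f\cap\Sp^{n-1}$.
\item[(iii)] $\sum_jc_jh_j\in\GG_{\vs/\tau}$ for all $c$ in a fixed finite
$\beta$-net of $\Sp^T$ and all $\tau\in\beta\mathbb Z\cap(0,2]$.
\item[(iv)] Whenever the measure $\Psi((y-b)/\tau)$ on the path gives mass at
least $p/2$ to $\{u:\ip u{He}\ge(\theta_2-2\beta)\sqrt m\|e\|\}$, one of the $J$
draws lies in this set.
\end{itemize}
Event (i) is standard. Event (ii) follows from Proposition~\ref{prop:gordon} for
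the matrix with rows $g_1,\dots,g_T$. Event (iii) concerns a bounded number of
standard Gaussian vectors and deterministic sets. Event (iv) fails with
probability at most $Te^{-m/2}$, since the draws are fresh.

\emph{Step 3: Contraction.} Assume (i)--(iv) and $\|e\|\ge\zeta/2$. Then
$\|b^*\|\le4\sqrt m$, so $\|b-b^*\|\le\beta\sqrt m$. By (i) and (iii), the vector
$He/\|e\|$ is within $2\beta\sqrt m$ of some $\tilde h\in\GG_{\vs/\tau}$. Since
$0\le\tau-\|e\|\le\beta$,
\[
\Big\|\frac{y-b}{\tau}-\tilde h-\frac{\vs}{\tau}\Big\|
\le\Big\|\frac{He}{\tau}-\tilde h\Big\|+\frac{\|b^*-b\|+\|z'\|}{\tau}
\le\frac{14\beta}{\zeta}\sqrt m\le\frac\eta2\sqrt m .
\]
Lemma~\ref{lem:minimax} and (iv) give
$\ip u{He}\ge(\theta_2-2\beta)\sqrt m\|e\|$. By \eqref{cond} and (i), for large $m$,
\[
\|d\|\le3\sqrt m,\qquad\theta_1\sqrt m/\|e\|\le\mu\le6\sqrt m/\zeta .
\]
It follows that $0\le1-\alpha\mu\le6\beta/\zeta$ and
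$\|\alpha x'\|\le\alpha\|d\|+\alpha\mu\le1+3/\theta$. The query point is therefore
\[
\alpha B^\top u+w=\xs+\alpha Gu+r,\qquad\|r\|\le7\beta/\zeta .
\]
Since $\xs\in K$, the projection satisfies
$\|x_+-\xs\|^2\le\ip{\alpha Gu+r}{x_+-\xs}$. Also $x_+-\xs\in\TT_f$, so (ii) gives
\[
\|x_+-\xs\|\le\big(\theta/\theta_1+o(1)\big)\|e\|+7\beta/\zeta\le q\|e\| .
\]
The next space $X$ contains $x_+$, so $\|e\|$ shrinks by the factor $q$. Hence
$\|e\|<\zeta/2$ at some depth at most $T$, and some $x\in\mathcal X$ has
$\ip x\xs\ge1-\zeta^2/4-\beta$.

\emph{Step 4: Selection.} For $u\in\mathcal U$ and $x\in\mathcal X$,
\[
\ip u{B'x}=\ip x\xs\big(\beta\ip u{A\xs}-\sqrt{1-\beta^2}\ip u{W\xs}\big)+\ip u{B'Px}.
\]
The vector $W\xs$ is independent of $\mathcal U$, and $B'P$ is independent of
$(\mathcal U,\mathcal X)$. Both lists have size $e^{o(m)}$. A union bound shows
that w.h.p., for all such $u$ and $x$,
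\begin{equation}\label{select}
\ip u{B'x}=\beta\ip u{A\xs}\ip x\xs+o(\sqrt m).
\end{equation}
By Lemma~\ref{lem:minimax},
$\max_{u\in\mathcal U}|\ip u{A\xs}|\ge\theta_2\sqrt m$ w.h.p. Therefore
\[
|\ip{\hat x}\xs|\ge\max_{x\in\mathcal X}|\ip x\xs|-o(1)\ge1-\zeta^2/2,
\]
which is \eqref{success}. None of the estimates depends on $n$ or on the instance.
\end{proof}

\subsection{Recovery from Oblivious Corruption}

For oblivious corruption the guessing problem reduces to ordinary denoising.

\begin{theorem}[Oblivious Threshold]\label{thm:obl}
Suppose that $M(V_m)/m\to M$. In the oblivious model, $\theta_*=\sqrt{1-M}$. For
$\theta<\theta_*$, one can achieve $\|\hat x-\xs\|\le\zeta$ in \eqref{success}.
For $\theta>\theta_*$, any fixed positive noise level, $m=o(n)$ and Gaussian $A$,
there is a random instance on which every black-box algorithm with $e^{o(m)}$
queries satisfies \eqref{failure}.
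\end{theorem}

The main step is to make an unreliable guessing rule both reliable and stable.

\begin{lemma}\label{lem:boost}
Suppose that a randomized rule $u\sim\Psi(v+h)$ has $\ip uh\ge\theta\sqrt m$ with
probability at least $p=e^{-o(m)}$, for every fixed $v\in V$. For each
$\theta_1\in(0,\theta)$ there are $\eta>0$ and a randomized rule $u(h+v+z)$ with
$\ip uh\ge\theta_1\sqrt m$ w.h.p., uniformly over oblivious $\eta$-admissible triples.
\end{lemma}

\begin{proof}
Fix a small $\beta>0$. Put $s=\sqrt{1+\beta^2}$, $\eta=\beta^3$ and
$J=\lceil e^{5\beta^4m}\rceil$. Given $y=h+v+z$, draw $\xi_j\sim N(0,I_m)$ and
$u_j\sim\Psi((y+\beta\xi_j)/s)$, independently for $j\le J$. Output the $u_j$ that
maximizes $\ip{u_j}{\xi_j}$. We condition on $v$.

For $a\in\R^m$, let $F(a)$ be the probability that
$\ip u{a+\beta\xi}\ge s\theta\sqrt m$, where $\xi\sim N(0,I_m)$ and
$u\sim\Psi((v+a+\beta\xi)/s)$. Since $v/s\in V$, we have $\E F(h)\ge p$. Hence $h$
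is w.h.p.\ within $\eta\sqrt m$ of $\{F\ge p/2\}$. In that case \eqref{shift}
gives $F(h+z)\ge(p/2)^2e^{-4\beta^4m}$. Writing $\xi_j'=\xi_j+z/\beta$, we find
that w.h.p.
\begin{equation}\label{some}
\ip{u_j}{h+\beta\xi_j'}\ge\theta\sqrt m\quad\text{for some }j.
\end{equation}

If $z=0$, then $\xi_j-\beta h\sim N(0,s^2I)$ is independent of $h+\beta\xi_j$, and
hence of $u_j$. The event $|\ip{u_j}{\xi_j'-\beta h}|>7\beta^2\sqrt m$ then has
probability at most $2e^{-49\beta^4m/4}$. For general $z$, apply \eqref{shift}
conditionally on $(h,z)$, and then Jensen's inequality. The probability is at most
$(2e^{\beta^4m-49\beta^4m/4})^{1/2}=o(1/J)$. So w.h.p.
\begin{equation}\label{all}
|\ip{u_j}{\xi_j'}-\beta\ip{u_j}h|\le7\beta^2\sqrt m\quad\text{for all }j.
\end{equation}
By \eqref{some} and \eqref{all}, $\max_j\ip{u_j}h\ge(\theta-O(\beta))\sqrt m$. By
\eqref{all}, each $\ip{u_j}{\xi_j}/\beta$ is within $8\beta\sqrt m$ of
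$\ip{u_j}h$. The output therefore has $\ip uh\ge(\theta-O(\beta))\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
Let $0<\theta<\sqrt{1-M}$ and fix $M<M'<1-\theta^2$. Take a denoiser $\hat v$ with
worst-case risk $(M+o(1))m$, and put $\hat h=y-\hat v(y)$ for $y=v+h$. By Markov's
inequality, $\|h-\hat h\|^2\le M'm$ with probability bounded away from zero,
uniformly in $v$. By \eqref{corr}, the rule $\hat h/\|\hat h\|$ satisfies the
hypothesis of Lemma~\ref{lem:boost}. Hence, for each $\theta_1<\theta$, we have
$p_m(\theta_1,\eta)\to1$ for some $\eta>0$. This proves $\theta_*\ge\sqrt{1-M}$.

To recover the sign, decrease $\delta$ if necessary and add to $\mathcal U$ the
vector $u_0$ that Lemma~\ref{lem:boost} produces from $y$. Then
$\ip{u_0}{A\xs}\ge\theta_1\sqrt m$ w.h.p., and by \eqref{select} the observable
number $\ip{u_0}{B'\hat x}$ has the sign of $\ip{\hat x}\xs$.

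Conversely, suppose that $p_m(\theta,\eta)\ge e^{-o(m)}$ along a subsequence, and
let $0<\theta_1<\theta$. Lemmas~\ref{lem:minimax} and~\ref{lem:boost} give a rule
with $\ip{u(v+h)}h\ge\theta_1\sqrt m$ w.h.p., uniformly in $v$. By the
Cauchy--Schwarz inequality on the exceptional event,
$\E\ip uh\ge(\theta_1-o(1))\sqrt m$. The denoiser $y-\theta_1\sqrt m\,u(y)$ has risk
\[
m+\theta_1^2m-2\theta_1\sqrt m\,\E\ip uh\le(1-\theta_1^2+o(1))m,
\]
and averaging over its randomness does not increase the risk. So
$M\le1-\theta^2$. Consequently $p_m(\theta,\eta)$ is exponentially small in $m$
for all $\theta>\sqrt{1-M}$ and $\eta>0$. Theorem~\ref{thm:main}(b) completes the proof.
\end{proof}

Thus the term $\omega_g^2$ in the convex phase transition can be replaced by
$M(V)$, and by nothing smaller to leading order.

\subsection{Recovery from Signal-Aware Corruption via Convex Optimization}

We now show that the usual convex relaxation loses nothing against signal-aware
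corruption. Let $m=Nk$, and consider two settings.
\begin{itemize}
\item \emph{Block-sparse:} $k$ is fixed, and $\sigma_1(w)\ge\dots\ge\sigma_N(w)$
are the Euclidean norms of the $N$ blocks of $w$. Let $\nu$ be the law of
$\chi_k/\sqrt k$. The case $k=1$ is ordinary sparsity.
\item \emph{Low-rank:} $w$ is an $N\times k$ matrix with singular values
$\sigma_i(w)$, and $N/k$ converges to a limit in $(0,1]$. Let $\nu$ be the law of
the square root of a Marchenko--Pastur variable with this ratio and mean one.
\end{itemize}
Fix $\varepsilon\in(0,1)$. Let $V$ consist of the $v$ with at most $\varepsilon N$
nonzero values $\sigma_i(v)$, and let $g=\sum_i\sigma_i$. For Gaussian $h$, the
empirical law of the $\sigma_i(h)/\sqrt k$ converges in probability to $\nu$ in
the quadratic Wasserstein distance $W_2$ (see \cite{BS} for matrices). Let
$t\sim\nu$, so that $\E t^2=1$. Choose $a$ with $\PP\{t>a\}=\varepsilon$, and put
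\begin{equation}\label{kappa}
\kappa(\varepsilon)=1-\min_{c\ge0}
\Big\{\E\big[(t+c)^2;\,t>a\big]+\E\big[(t-c)_+^2;\,t\le a\big]\Big\}.
\end{equation}

\begin{theorem}[Optimality of Convex Recovery]\label{thm:aware}
In both settings, the signal-aware threshold is
$\theta_*=\sqrt{\kappa(\varepsilon)}$. Moreover:
\begin{itemize}
\item[(a)] Let $A$ be Gaussian and $\omega_f\le\theta\sqrt m$, where
$\theta<\theta_*$ is fixed. Then w.h.p., simultaneously for all $\vs\in V$,
$\delta\ge0$ and $\|z\|\le\delta\sqrt m$, every solution of \eqref{program} satisfies
\[
\|\hat x-\xs\|\le\frac{(2+o(1))\,\delta}{\theta_*-\theta}.
\]
\item[(b)] For $\theta>\theta_*$ and $\eta>0$, we have
$p_m(\theta,\eta)\le e^{-\Omega(N)}$. Hence, for Gaussian $A$ with $m^2/n=o(N)$
and any fixed positive noise level, there is a random instance of width $\theta$
on which every black-box algorithm with $e^{o(N)}$ queries satisfies \eqref{failure}.
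\end{itemize}
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(\varepsilon)$. We prove (a) and (b) with $\sqrt\kappa$ in
place of $\theta_*$, and also that $\theta_*\ge\sqrt\kappa$. Since
$N=\Omega(\sqrt m)$, part (b) then gives $\theta_*=\sqrt\kappa$.

\emph{Step 1: Recovery.} Let $c$ minimize \eqref{kappa}, put $\lambda=c\sqrt k$, and define
\[
S(h)^2=\sum_{i\le\varepsilon N}(\sigma_i(h)+\lambda)^2
+\sum_{i>\varepsilon N}(\sigma_i(h)-\lambda)_+^2 .
\]
Then $S(h)^2/m\to1-\kappa$ in probability. We have
\[
\ip hw\le\sum_i\sigma_i(h)\sigma_i(w),\qquad
g(v+w)\ge\sum_i|\sigma_i(v)-\sigma_i(w)|.
\]
For blocks these follow by rearrangement. For matrices they are the inequalities
of von Neumann and Mirsky \cite{Bha}. If $v\in V$, the second gives
$g(v+w)-g(v)\ge\sum_{i>\varepsilon N}\sigma_i(w)-\sum_{i\le\varepsilon N}\sigma_i(w)$. Hence
\begin{equation}\label{key}
\ip hw-\lambda\big(g(v+w)-g(v)\big)\le S(h)\|w\|
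\qquad(v\in V,\ w\in\R^m).
\end{equation}

Let $\DD$ be the cone of all $w$ with $g(v+w)\le g(v)$ for some $v\in V$. By
\eqref{key}, $\dist(h,\DD)^2\ge\|h\|^2-S(h)^2$. Proposition~\ref{prop:gordon} and
Gaussian concentration show that w.h.p.
\[
\|Ax+w\|\ge(\sqrt\kappa-\theta-o(1))\sqrt m\,\|x\|
\quad\text{for all }x\in\TT_f,\ w\in\DD .
\]
A solution of \eqref{program} has $\hat x-\xs\in\TT_f$, $\hat v-\vs\in\DD$ and
$\|A(\hat x-\xs)+\hat v-\vs\|\le2\delta\sqrt m$. This proves (a).

Next let $y=h+v+z$, and let $v+w$ be the proximal point of $\lambda g$ at $y$. Then
$\hat h:=y-(v+w)=h+z-w$ lies in $\lambda\,\partial g(v+w)$, so
$\ip{\hat h}w\ge\lambda(g(v+w)-g(v))$. By \eqref{key}, $\|w\|\le S(h)+\|z\|$, and
so $\|\hat h-h\|\le S(h)+2\|z\|$. By \eqref{corr}, $p_m(\theta,\eta)\to1$ when
$\theta<\sqrt\kappa$ and $\eta$ is small. Thus $\theta_*\ge\sqrt\kappa$.

\emph{Step 2: A balance equation.} Let $\varepsilon_0$ be the fraction at which
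$\E[t;t>a]=\E[t;t\le a]$. For $\varepsilon\ge\varepsilon_0$, the minimum in
\eqref{kappa} is at $c=0$ and $\kappa=0$. For $\varepsilon\le\varepsilon_0$, the
minimizer $c\in[0,a)$ satisfies
\begin{equation}\label{balance}
\E[(t-c)_+;\,t\le a]=\E[t+c;\,t>a]=:b>0 .
\end{equation}
Use $t^2-(t-c)_+^2=\min(t,c)^2+2c(t-c)_+$ on $\{t\le a\}$ and
$t^2-(t+c)^2=c^2-2c(t+c)$ on $\{t>a\}$. With \eqref{balance}, this gives
\begin{equation}\label{clip}
\kappa(\varepsilon)=\E\min(t,c)^2 .
\end{equation}
Now let $\theta>\sqrt\kappa$. As $\kappa(\cdot)$ is continuous, we can choose
$\varepsilon'<\min(\varepsilon,\varepsilon_0)$ with
$\sqrt{\kappa(\varepsilon')}<\theta$. From here on, $a,b,c$ refer to
$\varepsilon'$. Since $p_m$ is nonincreasing in $\eta$, we may assume that
$\sqrt{\kappa(\varepsilon')}+3\eta<\theta$.

\emph{Step 3: A least favorable corruption.} We construct a corruption under
which clipping at level $c$ gives the posterior mean. First couple $h$ with a vector
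\[
h^\circ=\sqrt k\sum_{i=1}^Nt_iE_i,
\]
where the $t_i$ are i.i.d.\ with law $\nu$, and $(E_i)$ is an independent
orthonormal family whose law is invariant under changes of sign. For blocks, take
$h^\circ=h$ and let the $E_i$ be its normalized blocks. For matrices, draw the
$t_i$ independently of $h$. Let the $E_i$ be the normalized rank-one terms of the
singular value decomposition of $h$, labeled so that the singular values are
ordered like the $t_i$. The singular frames are Haar distributed, so $(E_i)$ has
the required properties.

For matrices, $\|h-h^\circ\|/\sqrt m$ is the $W_2$ distance between the empirical
laws of $\sigma_i(h)/\sqrt k$ and of $t_i$. The distance from the first law to
$\nu$ is $m^{-1/2}$-Lipschitz in $h$. The second law comes from bounded i.i.d.\
variables, so the Dvoretzky--Kiefer--Wolfowitz inequality applies. In both
settings, then, $\|h-h^\circ\|\le\eta\sqrt m$ with probability $1-e^{-\Omega(N)}$.

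If $t_i\le a$, put $(t_i',E_i')=(t_i,E_i)$. If $t_i>a$, put $E_i'=-E_i$ and draw
$t_i'$ independently from the probability measure
$b^{-1}(t-c)_+\mathbf 1_{\{t\le a\}}\,\nu(dt)$. Set
\[
y=\sqrt k\sum_it_i'E_i',\qquad v=y-h^\circ,\qquad z=h^\circ-h .
\]
Since $\varepsilon'<\varepsilon$, we have $v\in V$ with probability
$1-e^{-\Omega(N)}$. Putting $v=z=0$ on the exceptional events makes the triple
admissible and changes probabilities by $e^{-\Omega(N)}$. So we may analyze the
unmodified triple.

\emph{Step 4: The posterior.} We have $h^\circ=\sqrt k\sum_is_iE_i'$, where
$s_i=t_i$ if $t_i\le a$ and $s_i=-t_i$ otherwise. By sign invariance, $(E_i')$ is
independent of the i.i.d.\ pairs $(s_i,t_i')$. Condition on all the $t_i'$ and
$E_i'$, which determine $y$. The $s_i$ remain independent. If $t_i'\le c$, then
$s_i=t_i'$. If $t_i'>c$, then Bayes' rule and \eqref{balance} give
\[
\E[s_i-c\mid t_i']
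=\frac{(t_i'-c)-b^{-1}(t_i'-c)\,\E[t+c;\,t>a]}{1+b^{-1}(t_i'-c)\,\varepsilon'}=0 .
\]
So $s_i$ has conditional mean $\min(t_i',c)=\min(t_i,c)$. Its conditional law is a
mixture of a point mass in $[0,a]$ and one fixed sub-Gaussian law, and hence is
uniformly sub-Gaussian.

Let $u=u(y)$ be any unit vector. Then $\sum_i\ip u{E_i'}^2\le1$, so the
conditional mean of $\ip u{h^\circ}$ is at most
$(k\sum_i\min(t_i,c)^2)^{1/2}$. By \eqref{clip} and Hoeffding's inequality, this
is at most $(\sqrt{\kappa(\varepsilon')}+\eta)\sqrt m$ with probability
$1-e^{-\Omega(N)}$. The probability that $\ip u{h^\circ}$ exceeds its conditional
mean by $\eta\sqrt m$ is $e^{-\Omega(m/k)}=e^{-\Omega(N)}$. Outside these events,
\[
\ip uh\le\big(\sqrt{\kappa(\varepsilon')}+3\eta\big)\sqrt m<\theta\sqrt m .
\]
This proves the bound on $p_m$. Applying it at a level between $\sqrt\kappa$ and
$\theta$ and using Theorem~\ref{thm:main}(b) gives the rest of (b).
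\end{proof}

For sparse corruption with $\varepsilon=0.1$, equations \eqref{balance} and
\eqref{clip} give $c\approx0.473$ and $\kappa\approx0.169$. The threshold is
$m\approx5.9\,\omega_f^2$, whereas about $1.5\,\omega_f^2$ measurements suffice
for \eqref{program} under oblivious corruption \cite{FM}.

If the corruption can see the matrix, as in Theorem~\ref{thm:aware}(a), the lower
bound for blocks extends to every sub-Gaussian ensemble of \cite{CL}.

\begin{corollary}\label{cor}
Consider the block-sparse setting with $m=o(n)$,
$\theta>\sqrt{\kappa(\varepsilon)}$ and any fixed positive noise level. Let $A$
have independent rows $a_i$ with $\E a_ia_i^\top=I_n$, and allow $\vs$ and $z$ to
depend on $A$. There is a random instance of width $\theta$ on which every
black-box algorithm with $e^{o(m)}$ queries satisfies \eqref{failure}.
\end{corollary}

\begin{proof}
The Gram--Schmidt process gives $A=DO+F$. Here $D$ is diagonal, $O$ has
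orthonormal rows, and row $i$ of $F$ is the projection of $a_i$ onto the span of
the first $i-1$ rows of $O$. By independence and isotropy,
$\E\|F\|_F^2=m(m-1)/2$ and $\E\|D\|_F^2\le mn$.

Apply the construction in Theorem~\ref{thm:main}(b) to the matrix $\sqrt n\,O$,
for which $\Sigma=I$, using the corruption of Theorem~\ref{thm:aware}. It
produces the observation $\tilde y=O\xi+\tilde v$ with $\tilde v\in V$. Let
$y=D\tilde y/\sqrt n$. Given $A$, this is a function of $\tilde y$, so
\eqref{failure} still holds. It has the form \eqref{model} with
\[
\vs=D\tilde v/\sqrt n\in V,\qquad z=(\|\xi\|/\sqrt n-1)DO\xs-F\xs .
\]
Since $\E\|DO\xs\|^2\le m$ and $\E\|F\xs\|^2\le m^2/n$, we have
$\|z\|=o(\sqrt m)$ w.h.p. Set $z=0$ if it exceeds the noise level.
\end{proof}

\section{Conclusion}

When the signal norm is a black box, the number of Gaussian measurements needed
for corrupted sensing is determined by one guessing problem for the corruption
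cone. For oblivious corruption its solution is the minimax denoising risk. For
signal-aware sparse, block-sparse and low-rank corruption, it shows that the
constrained convex program is optimal at every corruption fraction. For general
cones we have not treated corruption that depends on the whole matrix, or exact
recovery from noiseless data. It also remains open for which explicit norms $f$
these thresholds limit all polynomial-time algorithms.

\end{document}
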